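# Sharp Limits of Support Matrix Machines under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much noise a nuclear-norm classifier can tolerate before it loses its low-rank advantage. For the robust multicategory support matrix machine (RMSMM), Qian, Tran-Dinh, Fu, Zou and Liu gave a generalization bound when the $p\times q$ inputs have i.i.d. noise entries with a finite fourth moment. We determine how far this assumption can be relaxed. A finite variance gives the same rate in margin form, with no logarithmic factor, up to a term for the class centers and a term $\min(p,q)/N$, where $N$ is the sample size. For every tail index $\alpha\in(1,2)$ and $N\le pq$, we also find the worst-case order of the noise contribution to the generalization gap.

Our main result is a lower bound for the classifier itself. For every symmetric noise law with tails of order $t^{-\alpha}$, $1<\alpha<2$, we construct binary problems with $d\times d$ inputs and rank-two centers on which a rank-one rule has arbitrarily small error. If $N/d\to\infty$ and $N$ is below a small multiple of $\min\{d^{4/\alpha-1},d^2\}$, then, with probability at least $9/10$, every critical point of the RMSMM has error above a positive constant that depends only on the noise law. This holds simultaneously for all penalty parameters and all truncation levels $s\le-1$, and the threshold is tight up to constants. For $\alpha\le4/3$, the method therefore needs as many samples, in order, as there are matrix entries.

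**Keywords:** Critical points; Heavy tails; Lower bounds; Sample complexity; Spectral elastic net; Truncated hinge loss

## 1 Introduction

Images and multichannel signals are naturally recorded as matrices. A linear classifier on $d\times d$ inputs has $d^2$ parameters, and it can be trained with order $d^2$ observations whatever their distribution. The purpose of a nuclear norm penalty is to reduce this number when a good classifier has low rank. The support matrix machine (SMM) of Luo et al. [12] combines such a penalty with the hinge loss. Qian et al. [15] extended it to several classes through angle-based coding [22], and truncated the loss to resist outliers. Other variants use kernels [21] or the Heaviside loss [20].

The statistical case for the penalty is Theorem 4 of [15]. It gives a generalization gap of order $r(\sqrt p+\sqrt q)/\sqrt N$ for classifiers of nuclear norm $r$, when the noise entries are i.i.d. with a finite fourth moment. That assumption comes from Latała's bound on random matrices [10]. It excludes the $t(3)$ noise used in the simulations of [15].

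Similar assumptions occur in low-rank recovery. Four moments are used for independent entries in [9], and $4+\delta$ moments for quadratic sampling in [7]. Another approach modifies the data by shrinkage before fitting [2]. These works do not say what happens to the unmodified classifier under heavier tails. Since its loss is bounded, one might hope that it needs no moment assumption at all.

**Our approach and contribution:** We show that two moments suffice and that no smaller order does. The table gives the orders of the sample sizes for $d\times d$ inputs, at fixed accuracy, noise scale and nuclear norm of the target rule. The sufficient sizes apply to tuned global minimizers, under the bound on the class centers implicit in Corollary 1. The necessary sizes are those of our binary examples, for $s\le-1$ and $N/d\to\infty$.

| Noise entries | Sufficient | Necessary |
|---|---|---|
| finite variance | $d$ | not studied |
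| tail index $4/3<\alpha<2$ | $d^{4/\alpha-1}$ | $d^{4/\alpha-1}$ |
| tail index $1<\alpha\le 4/3$ | $d^2$ | $d^2$ |

The main contribution is the last column (Theorem 3). A lower bound on uniform convergence would not give it, because a method can generalize when uniform convergence fails. We bound the misclassification rate of all critical points at once, using their dual representation. The bound therefore survives any tuning of the penalty and any initialization of the DC (difference of convex functions) algorithm of [15]. To our knowledge, no such lower bound was available for support matrix machines.

The upper bounds (Theorem 1) are also needed to prove the lower bound. They discard a small, data-dependent set of observations, in the analysis only. Boundedness of the loss was exploited in a related way for matrix completion in [3, 18]. Deleting entries to reduce the norm of a random matrix is studied in [8, 16, 17]. To control what remains, we use the Jensen formula method of Mohanty and Rajaraman [14]; see also [1]. They suggest multiplying the characteristic polynomial by a zero-free function, and we use the reciprocal of the matching polynomial [4, 5].

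**Paper organization:** Section 2 reviews the classifier and introduces the noise models. Section 3 gives the generalization bounds. Section 4 proves the lower bound for critical points. Section 5 concludes, and the appendix contains the remaining proofs.

**Notation:** We assume $p\le q$, transposing if necessary. For a matrix $\mathbf A$, the spectral, Frobenius and nuclear norms are $\|\mathbf A\|_2$, $\|\mathbf A\|_F$ and $\|\mathbf A\|_*$, and $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^\top\mathbf B)$. The entrywise $\ell_\alpha$ norm of a vector or matrix is $|\cdot|_\alpha$. The operator $\mathscr D_\tau$ replaces each singular value $x$ by $[x-\tau]_+$, where $[u]_+=\max\{u,0\}$. We write $\mathbb I$ for an indicator, $\mathbf e_1$ for the first coordinate vector, and $\chi_i,\chi_{ij}$ for independent uniform signs.

## 2 Methodology

Let $(\mathbf X_i,y_i)$, $i=1,\dots,N$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X\in\mathbb R^{p\times q}$ and $Y\in\{1,\dots,K\}$.

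### 2.1 Review of the Robust Multicategory SMM

The classes are coded by unit vectors $\mathbf w_1,\dots,\mathbf w_K$ that form a centered regular simplex in $\mathbb R^{K-1}$. A tuple $\mathbf M=(\mathbf M_1,\dots,\mathbf M_{K-1})$ of matrices defines $\mathbf f(\mathbf X)=(\langle\mathbf M_j,\mathbf X\rangle)_j$. We put $\|\mathbf M\|_*=\sum_j\|\mathbf M_j\|_*$. The margin and the misclassification rate are

$$h(\mathbf X,y)=\min_{k\ne y}\langle\mathbf f(\mathbf X),\mathbf w_y-\mathbf w_k\rangle,\qquad \operatorname{Err}(\mathbf M)=\Pr\{h(\mathbf X,Y)\le0\}.$$

For $\gamma\in[0,1]$ and $s\le0$, the loss of [15] is

$$\mathscr L(\mathbf f,y)=\gamma\min\{[K-1-\langle\mathbf f,\mathbf w_y\rangle]_+,(K-1)(1-s)\}+(1-\gamma)\sum_{k\ne y}\min\{[1+\langle\mathbf f,\mathbf w_k\rangle]_+,1-s\}.$$

Let $\mathscr R(\mathbf M)$ and $\mathscr R_N(\mathbf M)$ be its population and sample means. For $\lambda>0$ and $\tau\ge0$, the RMSMM minimizes

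$$F(\mathbf M)=\mathscr R_N(\mathbf M)+\lambda J(\mathbf M),\qquad J(\mathbf M)=\sum_j\Big(\tfrac12\|\mathbf M_j\|_F^2+\tau\|\mathbf M_j\|_*\Big).\tag{1}$$

As in [15], this model has no intercept. We use the inputs as given, without subtracting their sample mean. In our lower bounds they already have population mean zero.

For $K=2$ we code the labels as $\pm1$ and write $z_i=y_i\langle\mathbf M,\mathbf X_i\rangle$. Then $\gamma$ drops out, and $F=\Phi-\Psi$ with

$$\Phi(\mathbf M)=\frac1N\sum_i[1-z_i]_++\lambda J(\mathbf M),\qquad\Psi(\mathbf M)=\frac1N\sum_i[s-z_i]_+ .\tag{2}$$

The recommended binary truncation is $s=-1$. We also allow $s=-\infty$, meaning $\Psi=0$, which gives the convex SMM without intercept. A matrix is a *critical point* if $\partial\Phi(\mathbf M)\cap\partial\Psi(\mathbf M)\neq\emptyset$. All local minimizers are critical, and so are the limits of the algorithm in [15, Theorem 2].

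### 2.2 Heavy-Tailed Noise

We keep the location model of [15] and weaken its moment condition.

**Assumption $(\mathrm A_\alpha)$, $1<\alpha\le2$.** We have $\mathbf X=\mathbf C_Y+\mathbf E$. The matrix $\mathbf E$ is independent of $Y$, and its entries are i.i.d. copies of a mean-zero variable $\xi$. If $\alpha=2$, then $\mathbb E\xi^2\le\sigma^2$. If $\alpha<2$, then $\Pr(|\xi|>t)\le(\sigma/t)^\alpha$ for all $t>0$.

We put $\Gamma=\max_k\|\mathbf C_k\|_2$. For $\alpha<2$ and $T>0$, integration of the tail gives

$$\mathbb E\,\xi^2\mathbb I(|\xi|\le T)\le\frac{2\sigma^\alpha T^{2-\alpha}}{2-\alpha},\qquad\mathbb E\,|\xi|\mathbb I(|\xi|>T)\le\frac{\alpha\sigma^\alpha T^{1-\alpha}}{\alpha-1}.\tag{3}$$

**Assumption $(\mathrm B_\alpha)$, $1<\alpha<2$.** The variable $\xi$ is symmetric and satisfies the tail bound in $(\mathrm A_\alpha)$. In addition, $\Pr(|\xi|>t)\ge c_\xi t^{-\alpha}$ for some $c_\xi>0$ and all $t\ge1$.

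Student's law with $\alpha$ degrees of freedom and the symmetric $\alpha$-stable laws satisfy $(\mathrm B_\alpha)$.

## 3 Statistical Properties

We first bound the generalization gap over a nuclear-norm ball, and then derive a sample size that suffices for the RMSMM. The proofs for this section are in the appendix.

### 3.1 The Generalization Gap

Call a loss $\ell(\mathbf f,y)\in[0,1]$ *$L$-admissible* if it is $L$-Lipschitz in $\mathbf f$ for the Euclidean norm and $\ell(\mathbf 0,y)$ does not depend on $y$. For $r>0$, define

$$\operatorname{Gap}(r)=\sup_{\|\mathbf M\|_*\le r}\Big|\mathbb E\,\ell(\mathbf f(\mathbf X),Y)-\frac1N\sum_i\ell(\mathbf f(\mathbf X_i),y_i)\Big|,$$

$$b=Lr\sigma(pq)^{1/\alpha},\qquad\Delta=\max\Big\{\Big(\frac{b^2}{Np}\Big)^{\frac{\alpha}{\alpha+2}},\ \Big(\frac bN\Big)^{\frac{\alpha}{\alpha+1}}\Big\}.\tag{4}$$

**Theorem 1.** *Under $(\mathrm A_\alpha)$, every $L$-admissible loss satisfies*

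$$\mathbb E\operatorname{Gap}(r)\le c\Big(\Delta+\frac{Lr\Gamma}{\sqrt N}\Big),$$

*where $c$ depends only on $K$ and $\alpha$.*

To compare this with [15], take $\alpha=2$ and $\ell=\min\{1,[1-h/\kappa]_+\}$ with $\kappa>0$, so that $L=2/\kappa$. The weighted arithmetic–geometric mean inequality gives $(b/N)^{2/3}\le b/\sqrt{Np}+p/N$. By the bounded differences inequality, with probability at least $1-\delta$, all $\mathbf M$ with $\|\mathbf M\|_*\le r$ satisfy

$$\operatorname{Err}(\mathbf M)\le\frac1N\sum_i\mathbb I\{h(\mathbf X_i,y_i)<\kappa\}+c\Big(\frac{r(\sigma\sqrt q+\Gamma)}{\kappa\sqrt N}+\frac pN\Big)+\sqrt{\frac{\log(1/\delta)}{2N}}.$$

This covers $t(3)$ noise. The statement in [15] displays the training error, while its proof yields the empirical ramp loss. We use the margin form because the training and test errors are unchanged when $\mathbf M$ is rescaled, whereas $r$ is not.

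The proof in [15] passes through $\mathbb E\|\sum_i\chi_i\mathbf E_i\|_2$. For symmetric noise with tails of order $t^{-\nu}$, this quantity is at least of order $(Npq)^{1/\nu}$. When $N\asymp p\asymp q$ and $\nu<3$, that exceeds the required order $\sqrt{Nq}$. The next lemma avoids the obstruction by omitting some observations.

**Lemma 1.** *Let $\mathbf Z_1,\dots,\mathbf Z_N\in\mathbb R^{p\times q}$ have jointly independent, symmetric entries of variance at most $v$, and let $R^2\ge4Nqv>0$. There is a set $I\subset\{1,\dots,N\}$, determined by the absolute values of the entries, such that*

$$\Pr(i\notin I)\le\frac{8pqv}{R^2}\ \text{ for each } i,\qquad\mathbb E\Big\|\sum_{i\in I}\mathbf Z_i\Big\|_2^2\le5R^2 .$$

Neither term in $\Delta$ can be improved.

**Theorem 2.** *Let $1<\alpha\le2$, $N\le pq$ and $b\ge1$. Take $K=2$, zero class centers, and $\ell(f,y)=\min\{1,[1-Lyf]_+\}$. There is a symmetric noise law, depending on the parameters, with $\mathbb E|\xi|^\alpha=\sigma^\alpha$ and*

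$$\mathbb E\operatorname{Gap}(r)\ge c\min\{1,\Delta\},$$

*where $c>0$ is an absolute constant. This law satisfies $(\mathrm A_\alpha)$.*

### 3.2 A Sufficient Sample Size

**Corollary 1.** *Assume $(\mathrm A_\alpha)$. Let $\gamma\in[0,\frac12]$, $-\infty<s\le0$ and $\varepsilon\in(0,1)$, and fix $\mathbf M^\circ$ with $\|\mathbf M^\circ\|_*\le r$. Set $\tau=r$, $\lambda=\varepsilon/(8r^2)$ and $b=r\sigma(pq)^{1/\alpha}$. There is $c=c(K,\alpha,s,\varepsilon)$ such that, if*

$$N\ge c\min\{1+b+b^2/p+r^2\Gamma^2,\ pq\},$$

*then with probability at least $9/10$ every global minimizer $\widehat{\mathbf M}$ of (1) satisfies $\operatorname{Err}(\widehat{\mathbf M})\le2\mathscr R(\mathbf M^\circ)+\varepsilon$.*

For $p=q=d$, fixed $r$ and $\sigma$, and $\Gamma^2=O(d^{4/\alpha-1})$, the required size is $O(\min\{d^{4/\alpha-1},d^2\})$.

## 4 A Lower Bound for All Critical Points

We now show that this sample size is necessary for the method itself.

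### 4.1 The Construction

Fix a law satisfying $(\mathrm B_\alpha)$, and put

$$g=(pq)^{1/\alpha-1/2},\qquad\mathbf D=(pq)^{-1/2}\mathbf 1_p\mathbf 1_q^\top .$$

Let $Y$ be uniform on $\{\pm1\}$, let $\mathbf E$ be an independent matrix with i.i.d. entries from this law, and set

$$\mathbf X=Y\mathbf C+\mathbf E,\qquad\mathbf C=\mu\,\mathbf e_1\mathbf e_1^\top+\rho g\,\mathbf D.\tag{5}$$

The center has rank at most two. It consists of one informative entry of size $\mu$ and a uniform background whose entries $\rho(pq)^{1/\alpha-1}$ tend to zero. The rank-one rule $\operatorname{sign}(X_{11})$ has error at most $(\sigma/\mu)^\alpha$. Define

$$N_*=\min\{qg^2/\mu^2,\ pq\}.$$

For $p=q=d$, this is $\min\{d^{4/\alpha-1}/\mu^2,d^2\}$.

**Theorem 3.** *Assume $(\mathrm B_\alpha)$. There are constants $\rho,a,c_0>0$, depending only on the law of $\xi$, with the following property. Fix $\mu\ge1$, and consider (5) along any sequence of triples $(p,q,N)$ with*

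$$p\le q,\qquad N/q\to\infty,\qquad N\le aN_* .$$

*For all sufficiently late terms, with probability at least $9/10$, the bound*

$$\operatorname{Err}(\mathbf M)\ge c_0$$

*holds simultaneously for all $\lambda>0$, $\tau\ge0$, $s\in[-\infty,-1]$ and all critical points $\mathbf M$ of (2).*

The constant $c_0$ does not depend on $\mu$, while the error of $\operatorname{sign}(X_{11})$ tends to zero as $\mu$ grows.

The intuition is as follows. A typical observation has a noise entry of size about $(pq)^{1/\alpha}$. Fitting the labels with these entries costs nuclear norm about

$$\theta=\frac{\sqrt{Np}}{(pq)^{1/\alpha}}=\frac1g\sqrt{\frac Nq},$$

whereas using the informative entry costs about $1/\mu$. Below the threshold, fitting noise is cheaper. This alone does not bound the error, since a very small multiple of a good rule is still a good rule. The background in (5) excludes that possibility.

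### 4.2 Two Auxiliary Lemmas

By symmetry we may write $y_i\mathbf X_i=\mathbf C+\mathbf E_i$, where the $\mathbf E_i$ are independent copies of $\mathbf E$.

**Lemma 2.** *Let $s\le-1$, and let $\mathbf M\neq\mathbf 0$ be a critical point of (2). There are $\beta_i\in[0,1/(N\lambda)]$, with $\beta_i=1/(N\lambda)$ whenever $|z_i|<1$, such that $B=\sum_i\beta_i$ and $\mathbf G=B\mathbf C+\sum_i\beta_i\mathbf E_i$ satisfy*

$$\|\mathbf G-\mathbf M\|_2\le\tau,\qquad\|\mathbf M\|_F^2+\tau\|\mathbf M\|_*\le B,\tag{6}$$

$$|M_{11}|\le\|\mathbf M\|_2\,\frac{|\mathbf G\mathbf e_1|_2}{\|\mathbf G\|_2}.\tag{7}$$

*Proof.* A common subgradient of $\Phi$ and $\Psi$ gives $u_i,u_i'\in[0,1]$ with

$$\frac1{N\lambda}\sum_i(u_i-u_i')\,y_i\mathbf X_i\in\partial J(\mathbf M).$$

Here $u_i$ equals $1$ if $z_i<1$ and $0$ if $z_i>1$. Likewise, $u_i'$ equals $1$ if $z_i<s$ and $0$ if $z_i>s$. Put $\beta_i=(u_i-u_i')/(N\lambda)$. Since $u_i'>0$ forces $u_i=1$, these numbers have the stated properties. They vanish when $z_i>1$.

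The inclusion $\mathbf G\in\partial J(\mathbf M)$ says that $\mathbf M$ is the proximal point of $\tau\|\cdot\|_*$ at $\mathbf G$, so $\mathbf M=\mathscr D_\tau(\mathbf G)$. This gives the first part of (6), and

$$\|\mathbf M\|_F^2+\tau\|\mathbf M\|_*=\langle\mathbf G,\mathbf M\rangle=\sum_i\beta_iz_i\le B.$$

Finally, $[x-\tau]_+/x$ is nondecreasing in $x>0$. Each singular value of $\mathbf M$ is therefore at most $\|\mathbf M\|_2/\|\mathbf G\|_2$ times the corresponding one of $\mathbf G$. The two matrices share singular vectors, and $|M_{11}|\le|\mathbf M\mathbf e_1|_2$, so (7) follows. $\square$

**Lemma 3.** *Under $(\mathrm B_\alpha)$ there is $A=A(\alpha,\sigma)$ such that, for i.i.d. copies $\xi_j$ of $\xi$, every fixed vector $\mathbf u\neq\mathbf 0$ and every $t\ge1$,*

$$\mathbb E\Big|\sum_ju_j\xi_j\Big|\le\mathbb E\Big(\sum_ju_j^2\xi_j^2\Big)^{1/2}\le A|\mathbf u|_\alpha,\tag{8}$$

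$$\Pr\Big(\sum_ju_j\xi_j<-t|\mathbf u|_\alpha\Big)\ge\tfrac14\big(1-e^{-c_\xi t^{-\alpha}}\big).\tag{9}$$

*Proof.* Normalize $|\mathbf u|_\alpha=1$. The first inequality in (8) follows by conditioning on the absolute values of the $\xi_j$. For the second, separate the terms with $|u_j\xi_j|\le1$ from the others. By (3), the expectation is at most

$$A=\Big(\frac{2\sigma^\alpha}{2-\alpha}\Big)^{1/2}+\frac{\alpha\sigma^\alpha}{\alpha-1}.$$

Since $|u_j|\le1\le t$, the lower tail bound gives $\Pr(\max_j|u_j\xi_j|>t)\ge1-e^{-c_\xi t^{-\alpha}}$. Condition on absolute values for which this event holds. A largest term is negative with probability $1/2$. Independently, the sum of the other terms is nonpositive with probability at least $1/2$. This proves (9). $\square$

### 4.3 Proof of Theorem 3

Since $N\le apq$ and $N/q\to\infty$, we have $p,q,g\to\infty$. Every $o(1)$ below is deterministic and does not depend on $\lambda,\tau,s$ or $\mathbf M$.

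*Step 1: Constants.* Let $c$ be the constant of Theorem 1 for $K=2$. Choose $\eta\in(0,1]$ with $c(\eta\sigma)^{2\alpha/(\alpha+2)}\le1/400$, and set

$$\rho=\frac{24}\eta+100A+2,\qquad\sqrt a=\frac1{4(1+\rho+A)},\qquad c_0=\tfrac14\big(1-e^{-c_\xi(1+\rho)^{-\alpha}}\big).$$

The condition $N\le aN_*$ gives

$$\mu\theta\le\sqrt a,\qquad\sqrt{pq/N}\ge2\rho.\tag{10}$$

*Step 2: Reduction.* We have $|\mathbf D|_\alpha=g$ and $|\mathbf D|_{\alpha/(\alpha-1)}=1/g$. Hölder's inequality yields

$$g|\langle\mathbf M,\mathbf D\rangle|\le|\mathbf M|_\alpha,\qquad|\langle\mathbf M,\mathbf C\rangle|\le\mu|M_{11}|+\rho|\mathbf M|_\alpha.\tag{11}$$

If $\mathbf M\neq\mathbf 0$ and $\mu|M_{11}|\le|\mathbf M|_\alpha$, then (9) and (11) give $\operatorname{Err}(\mathbf M)\ge c_0$. The zero matrix also has error at least $c_0$. It remains to exclude critical points with

$$|\mathbf M|_\alpha<\mu|M_{11}|.\tag{12}$$

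*Step 3: A good event.* We record four properties of the sample. None involves the tuning parameters.

(a) Apply Theorem 1 to the loss $\psi(f)=\min\{1,|f|\}$ with $L=1$ and $r=\eta\theta$. Then $b=\eta\sigma\sqrt{Np}$, so $b^2/(Np)=\eta^2\sigma^2$ and $b/N\to0$. Also

$$\frac{r\Gamma}{\sqrt N}\le\frac{\mu+\rho g}{g\sqrt q}\to0.$$

Hence $\mathbb E\operatorname{Gap}(\eta\theta)\le1/200$ eventually. By Markov's inequality, with probability at least $0.98$,

$$\frac1N\sum_i\psi(z_i)\le\mathbb E\,\psi(\langle\mathbf M,\mathbf C+\mathbf E\rangle)+\frac14\quad\text{whenever }\|\mathbf M\|_*\le\eta\theta.\tag{13}$$

Here the expectation is over a new noise matrix $\mathbf E$, with $\mathbf M$ held fixed.

(b) By (8) and Markov's inequality, with probability at least $0.98$,

$$\sum_i|\langle\mathbf E_i,\mathbf D\rangle|\le50ANg.\tag{14}$$

(c) Put $\mathbf x_i=\mathbf E_i\mathbf e_1\in\mathbb R^p$. Symmetrization, the contraction inequality [11] and (8) give

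$$\mathbb E\sup_{|\mathbf u|_2\le1}\sum_i|\mathbf u^\top\mathbf x_i|\le ANp^{1/\alpha-1/2}+2\,\mathbb E\Big|\sum_i\chi_i\mathbf x_i\Big|_2 .$$

The last expectation is at most $\mathbb E(\sum_i|\mathbf x_i|_2^2)^{1/2}\le A(Np)^{1/\alpha}$. After division by $Ng$, the right side is therefore at most

$$Aq^{1/2-1/\alpha}+2A(q/N)^{1-1/\alpha}=o(1).$$

Thus, with probability at least $0.98$,

$$\sup_{|\mathbf u|_2\le1}\sum_i|\mathbf u^\top\mathbf x_i|\le o(1)\,Ng.\tag{15}$$

(d) Let $\Pi$ be the orthogonal projection of $\mathbb R^{p\times q}$ onto the span of $\mathbf E_1,\dots,\mathbf E_N$. The operator $\mathbb E\,\Pi$ commutes with all signed permutations of the $pq$ coordinates, so it is a multiple of the identity. Its trace is at most $N$. Hence $\mathbb E\|\Pi\mathbf U\|_F^2\le N/(pq)$ whenever $\|\mathbf U\|_F=1$. With probability at least $1-2/64$,

$$\|\Pi\mathbf U\|_F\le8\sqrt{N/(pq)}\quad\text{for }\mathbf U\in\{\mathbf D,\mathbf e_1\mathbf e_1^\top\}.\tag{16}$$

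Properties (13)–(16) hold together with probability at least $9/10$. Assume that they hold, and suppose that a critical point $\mathbf M$ satisfies (12). Then $\mathbf M\ne\mathbf 0$, so Lemma 2 applies and $B>0$.

*Step 4: The case $\|\mathbf M\|_*\le\eta\theta$.* By (8) and (10)–(12),

$$\mathbb E\,\psi(\langle\mathbf M,\mathbf C+\mathbf E\rangle)\le(1+\rho+A)\mu|M_{11}|\le(1+\rho+A)\mu\theta\le\tfrac14 .$$

By (13), at least half of the indices have $|z_i|<1$. Their multipliers take the maximal value $1/(N\lambda)$, so $\beta_i\le2B/N$ for every $i$. Now (14) gives

$$\|\mathbf G\|_2\ge\langle\mathbf G,\mathbf D\rangle\ge(\rho-100A)Bg\ge Bg.$$

On the other hand, (15) gives

$$|\mathbf G\mathbf e_1|_2\le B\big(\mu+\rho g/\sqrt q\big)+o(1)Bg=o(1)Bg.$$

By (7), $|M_{11}|\le o(1)\|\mathbf M\|_2\le o(1)|\mathbf M|_\alpha$. Since $\mu$ is fixed, this eventually contradicts (12).

*Step 5: The case $\|\mathbf M\|_*>\eta\theta$.* Here $\|\mathbf M\|_F>\eta\theta/\sqrt p$. The second inequality in (6) gives

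$$\|\mathbf M\|_F\le\frac{Bg}\eta\sqrt{\frac{pq}N},\qquad\tau\le\frac{Bg}\eta\sqrt{\frac qN}=o(1)Bg.$$

By (10), eventually $\|\mathbf C\|_F\le2\rho g\le g\sqrt{pq/N}$. Hence $\mathbf W=\mathbf G-B\mathbf C$ satisfies

$$\|\mathbf W\|_F\le\|\mathbf M\|_F+\tau\sqrt p+B\|\mathbf C\|_F\le\frac{3Bg}\eta\sqrt{\frac{pq}N}.$$

Since $\mathbf W=\sum_i\beta_i\mathbf E_i$ lies in the range of $\Pi$, property (16) gives

$$|\langle\mathbf W,\mathbf D\rangle|\le24Bg/\eta,\qquad|W_{11}|\le24Bg/\eta.$$

We also have $\|\mathbf G-\mathbf M\|_2\le o(1)Bg$, $\langle\mathbf C,\mathbf D\rangle\ge\rho g$ and $C_{11}=o(1)g$. It follows that, eventually,

$$\langle\mathbf M,\mathbf D\rangle\ge\big(\rho-24/\eta-o(1)\big)Bg\ge Bg,\qquad|M_{11}|\le\big(24/\eta+o(1)\big)Bg\le\rho Bg.$$

By (11), $|\mathbf M|_\alpha\ge(g/\rho)|M_{11}|$. This contradicts (12) once $g\ge\rho\mu$. $\square$

### 4.4 The Threshold Is Tight

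**Corollary 2.** *In the setting of Theorem 3, take $s=-1$. There are $\mu_0$ and $a'$, depending only on the noise law, such that the following hold for each fixed $\mu\ge\mu_0$ and all sufficiently large $p\le q$, each with probability at least $9/10$.*

1. *If $N=\lfloor aN_*\rfloor$, all critical points for all $\lambda,\tau$ have error at least $c_0$.*
2. *If $N\ge a'N_*$, all global minimizers for a suitable deterministic pair $\lambda,\tau$ have error at most $c_0/2$.*

*Proof.* Since $N_*/q=\min\{g^2/\mu^2,p\}\to\infty$ as $p\to\infty$, the first claim follows from Theorem 3.

For the second, take $\mathbf M^\circ=(2/\mu)\mathbf e_1\mathbf e_1^\top$ and $r=2/\mu$. Then

$$\mathscr R(\mathbf M^\circ)\le2\Pr(\xi<-\mu/2)\le(2\sigma/\mu)^\alpha\le c_0/8$$

when $\mu\ge\mu_0$ and $\mu_0$ is large enough. In Corollary 1 we have $b^2/p=4\sigma^2qg^2/\mu^2$, which eventually exceeds $1+b+r^2\Gamma^2$. Apply that corollary with $\varepsilon=c_0/4$. $\square$

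**Remark 1.** The difficulty belongs to the method. Suppose that the position of the informative entry in (5) is unknown. Among the $pq$ rules that take the sign of one entry, choose the one with least training error. By Hoeffding's inequality [6] and a union bound, $O(\varepsilon^{-2}\log(2pq))$ observations give error at most $(\sigma/\mu)^\alpha+\varepsilon$ with probability at least $9/10$.

## 5 Concluding Remarks

We have determined how far the moment condition behind the low-rank guarantee of the RMSMM can be weakened. A finite variance preserves the rate. With tail index $1<\alpha<2$, the sample size for $d\times d$ inputs rises to order $\min\{d^{4/\alpha-1},d^2\}$ in our examples, and for $\alpha\le4/3$ it matches the bound for unstructured linear classification. Truncating the hinge loss at any $s\le-1$ does not prevent this.

We close with two questions. First, our lower bound on the error is a small positive constant, and we do not know whether it can be brought close to $1/2$. Second, the proof uses the singular value thresholding form of the spectral elastic net. It would be interesting to know whether another unitarily invariant penalty can move the threshold $4/3$.

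## A Appendix: Proofs of Technical Results

### A.1 Proof of Lemma 1: Omitting observations

Form a bipartite multigraph whose vertex set $V$ consists of the $p$ rows and $q$ columns. Each entry of each $\mathbf Z_i$ is an edge $e$ joining its row and column. Let $\zeta_e$ be its value, and put $x_e=\zeta_e^2/R^2$. At every vertex, the sum of $\mathbb Ex_e$ over incident edges is at most $1/4$.

*Choice of $I$.* Call $e$ *heavy* at an endpoint $u$ if

$$\sum_{e'\ni u}x_{e'}\,\mathbb I(x_{e'}\le x_e)>1 .$$

Condition on $x_e=t\le1/2$. The sum over $e'\neq e$ has mean at most $1/4$ and variance at most $t/4$. By Chebyshev's inequality, it exceeds $1/2$ with probability at most $4t$. The bound $4t$ is trivial for $t>1/2$. Thus $e$ is heavy at $u$ with probability at most $4v/R^2$.

Let $I$ consist of those $i$ for which no entry of $\mathbf Z_i$ is heavy at either endpoint. A union bound gives the first assertion.

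Put $t_e=\zeta_e/R$ for edges belonging to an index in $I$, and $t_e=0$ otherwise. At any vertex, a largest retained edge is not heavy. Therefore

$$\sum_{e\ni u}t_e^2\le1\quad\text{for every }u\in V.\tag{17}$$

Let $\mathbf H$ be the symmetric adjacency matrix with weights $t_e$, summed over parallel edges. Then $\|\mathbf H\|_2=\|\sum_{i\in I}\mathbf Z_i\|_2/R$.

*The matching polynomial.* For $U\subset V$, let

$$m_U(z)=\sum_{\pi}\prod_{e\in\pi}(-z^2t_e^2),$$

where $\pi$ ranges over matchings inside $U$, including the empty one. We claim that for complex $|z|\le1/2$ and $u\in U$,

$$m_U(z)\ne0,\qquad|m_{U\setminus\{u\}}(z)|\le2|m_U(z)|.\tag{18}$$

This is the induction of Heilmann and Lieb [5]. We have $m_\emptyset=1$ and

$$m_U=m_{U\setminus\{u\}}-z^2\sum_{e=\{u,u'\}\subset U}t_e^2\,m_{U\setminus\{u,u'\}} .$$

By (17) and the induction hypothesis, $|m_U/m_{U\setminus\{u\}}|\ge1-2|z|^2\ge1/2$. This proves (18).

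*A second moment bound.* Count a pair of parallel edges as a cycle of length two. Expanding the determinant over permutations gives the classical identity (see [4])

$$\det(\mathbf I-z\mathbf H)=\sum_{\mathcal C}(-2)^{n(\mathcal C)}z^{|\mathcal C|}\Big(\prod_{e\in\mathcal C}t_e\Big)m_{V\setminus V(\mathcal C)}(z).$$

Here $\mathcal C$ ranges over edge sets that are vertex-disjoint unions of cycles, including the empty set, and $n(\mathcal C)$ is the number of cycles. Indeed, a transposition contributes $-z^2(\sum_et_e)^2$, summed over the edges joining its two vertices. The square terms are matching edges, and the cross terms are cycles of length two. Every longer cycle has two orientations, each contributing $-\prod_e(zt_e)$.

The function $\varphi(z)=\det(\mathbf I-z\mathbf H)/m_V(z)$ is holomorphic near the disc $|z|\le1/2$, and $\varphi(0)=1$. Given the absolute values of the entries, all $m_U$ are fixed, and the sign products for distinct $\mathcal C$ are orthogonal. Also, (18) gives $|m_{V\setminus V(\mathcal C)}/m_V|\le2^{|\mathcal C|}$. Since $t_e^2\le x_e$ and the $x_e$ are independent, for $|z|=1/2$ we obtain

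$$\mathbb E|\varphi(z)|^2\le\sum_{\mathcal C}4^{n(\mathcal C)}(v/R^2)^{|\mathcal C|}\le\prod_{\text{cycles }\mathcal C}\big(1+4(v/R^2)^{|\mathcal C|}\big).$$

There are at most $(pqN^2)^k/(2k)$ cycles of length $2k$, and $pqN^2v^2/R^4\le1/16$. Hence

$$\mathbb E|\varphi(z)|^2\le\exp\Big(2\sum_{k\ge1}\frac{16^{-k}}k\Big)=\Big(\frac{16}{15}\Big)^2 .$$

*Conclusion.* If $\|\mathbf H\|_2>2$, then $\varphi$ has a zero of modulus $1/\|\mathbf H\|_2$ inside the disc. As in [14], Jensen's formula and the concavity of the logarithm give

$$\frac{\|\mathbf H\|_2^2}4\le\frac1{2\pi}\int_0^{2\pi}\big|\varphi(e^{\mathrm it}/2)\big|^2\,dt .$$

This also holds when $\|\mathbf H\|_2\le2$, since the right side is at least $|\varphi(0)|^2=1$. Taking expectations gives $\mathbb E\|\mathbf H\|_2^2\le4(16/15)^2<5$. $\square$

### A.2 Proof of Theorem 1: The upper bound on the gap

We use Maurer's vector contraction inequality [13]. If real functions $\psi_i$ and vector functions $\phi_i$ on a countable set satisfy $|\psi_i(x)-\psi_i(x')|\le|\phi_i(x)-\phi_i(x')|_2$, then

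$$\mathbb E\sup_x\sum_i\chi_i\psi_i(x)\le\sqrt2\,\mathbb E\sup_x\sum_{i,j}\chi_{ij}\phi_i(x)_j .\tag{19}$$

By continuity, our suprema may be taken over a countable dense set.

*The case $\alpha=2$.* Write $\mathbf X_i=\mathbf C_{y_i}+\mathbf E_i$ and $\ell_i(\mathbf M)=\ell(\mathbf f(\mathbf X_i),y_i)$. The deviation vanishes at $\mathbf M=\mathbf 0$, so $\operatorname{Gap}(r)$ is at most the sum of the two one-sided suprema. Symmetrization gives

$$\mathbb E\operatorname{Gap}(r)\le\frac4N\,\mathbb E\sup_{\|\mathbf M\|_*\le r}\sum_i\chi_i\ell_i(\mathbf M).\tag{20}$$

Let $\mathbf E_i'$ be independent copies of the noise matrices. Apply Lemma 1 to $\mathbf Z_i=\mathbf E_i-\mathbf E_i'$, with $v=2\sigma^2$ and $R^2\ge8Nq\sigma^2$. Multiplying $\mathbf Z_i$ by $\chi_i$ changes neither their joint law nor the set $I$. Thus $\mathbb E\|\sum_{i\in I}\chi_i\mathbf Z_i\|_2^2\le5R^2$.

Let $\mathbb E'$ denote expectation over the copies only, and define

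$$\omega_i=\mathbb E'\,\mathbb I(i\in I),\qquad\mathbf Q_i=\mathbb E'[\mathbb I(i\notin I)\mathbf E_i'].$$

Since $\mathbf E_i'$ is centered, $\mathbb E'[\mathbb I(i\in I)\mathbf Z_i]=\omega_i\mathbf E_i+\mathbf Q_i$. The entries of $\mathbf E_i'$ are orthogonal random variables, so Bessel's inequality gives $\|\mathbf Q_i\|_F\le\sigma$. Grouping the observations by class gives $\mathbb E\|\sum_i\chi_i\omega_i\mathbf C_{y_i}\|_2^2\le KN\Gamma^2$. Jensen's inequality and the triangle inequality in $L^2$ now yield

$$\Big(\mathbb E\Big\|\sum_i\chi_i\omega_i\mathbf X_i\Big\|_2^2\Big)^{1/2}\le\sqrt5R+\sigma\sqrt N+\Gamma\sqrt{KN}\le3R+\Gamma\sqrt{KN}.\tag{21}$$

In (20), split $\ell_i=(1-\omega_i)\ell_i+\omega_i\ell_i$. The first part contributes at most $\sum_i\Pr(i\notin I)\le16Npq\sigma^2/R^2$ to the expected supremum.

For the second part, condition on the sample and use (19) with $\phi_i=L\omega_i\mathbf f(\mathbf X_i)$. By duality of the nuclear and spectral norms and by (21), its contribution is at most

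$$\sqrt2Lr\,\mathbb E\max_{j<K}\Big\|\sum_i\chi_{ij}\omega_i\mathbf X_i\Big\|_2\le\sqrt{2K}\,Lr\big(3R+\Gamma\sqrt{KN}\big).$$

Consequently,

$$\mathbb E\operatorname{Gap}(r)\le c\Big(\frac{pq\sigma^2}{R^2}+\frac{LrR}N+\frac{Lr\Gamma}{\sqrt N}\Big).$$

Choose $R=\sigma\max\{\sqrt{8Nq},\sqrt{pq}\,(N/b)^{1/3}\}$. The first two terms are then at most a constant times $b/\sqrt{Np}+(b/N)^{2/3}\le2\Delta$.

*The case $1<\alpha<2$.* We may assume $\Delta\le1$. For every $\alpha$, definition (4) implies

$$b\Delta^{-1/\alpha}=\min\{\sqrt{\Delta Np},\ \Delta N\}.\tag{22}$$

Put $T=\sigma(pq/\Delta)^{1/\alpha}$, so that $LrT$ equals both sides of (22). Replace every noise entry of absolute value above $T$ by zero. An observation changes with probability at most $\Delta$, so $\mathbb E\operatorname{Gap}(r)$ changes by at most $2\Delta$.

By (3), a truncated entry has variance at most $cT^2\Delta/(pq)$ and mean at most $cT\Delta/(pq)$ in absolute value. Absorb this mean into the class centers. The new model satisfies $(\mathrm A_2)$, with parameters $\tilde b$ and $\tilde\Gamma$ such that

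$$\tilde b\le cLrT\sqrt\Delta=c\min\{\Delta\sqrt{Np},\ \Delta^{3/2}N\},\qquad\tilde\Gamma\le\Gamma+\frac{cT\Delta}{\sqrt{pq}} .$$

Thus $\tilde b/\sqrt{Np}$ and $(\tilde b/N)^{2/3}$ are $O(\Delta)$. By (22), the additional center term is at most $cLrT\Delta/\sqrt{Npq}\le c\Delta$. The case $\alpha=2$ completes the proof. $\square$

### A.3 Proof of Theorem 2: The lower bound on the gap

Put $u=\min\{1,\Delta\}$, $\pi=u/(pq)$ and $T=\sigma\pi^{-1/\alpha}$. Let $\xi$ equal each of $\pm T$ with probability $\pi/2$, and zero otherwise. Then $\mathbb E|\xi|^\alpha=\sigma^\alpha$. The hypotheses give $uN\ge1$ and $N\pi\le1$. By (22),

$$LrT=bu^{-1/\alpha}\ge\min\{\sqrt{uNp},\ uN\}.$$

Mark a position if it is the only nonzero entry of some observation, and let $n$ be the number of marked positions. A given observation marks a given position with probability $\pi(1-\pi)^{pq-1}\ge\pi/e$. Hence

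$$\mathbb En\ge pq\big(1-e^{-N\pi/e}\big)\ge uN/6.$$

Since $n$ is at most the total number of nonzero entries, $\mathbb En^2\le uN+(uN)^2\le2(uN)^2$. The Paley–Zygmund inequality gives $\Pr(n\ge uN/12)\ge1/288$.

On this event, let $t=\min\{1,uN/n\}$. For each marked position, choose an observation that marks it. The chosen observations are distinct. Put $\pm t/(LT)$ at that position of $\mathbf M$, with the sign that makes $Ly_i\langle\mathbf M,\mathbf X_i\rangle=t$, and put zero at unmarked positions. Then

$$\|\mathbf M\|_*\le\min\{|\mathbf M|_1,\sqrt p\,\|\mathbf M\|_F\}=\frac{t\min\{n,\sqrt{np}\}}{LT}\le r .$$

The empirical loss is at most $1-tn/N$. The population loss is at least

$$1-\mathbb E[LY\langle\mathbf M,\mathbf E\rangle]_+\ge1-tn\pi/2\ge1-tn/(2N).$$

Therefore $\operatorname{Gap}(r)\ge tn/(2N)\ge u/24$ on this event. $\square$

### A.4 Proof of Corollary 1: The sufficient sample size

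If $h(\mathbf X,y)\le0$, some $k\ne y$ attains the largest score $\langle\mathbf f,\mathbf w_k\rangle$. The scores sum to zero, so this score is nonnegative and $\mathscr L\ge1-\gamma\ge1/2$. Thus the population and training errors are at most $2\mathscr R$ and $2\mathscr R_N$, respectively.

We have $\lambda J(\mathbf M^\circ)\le\varepsilon/4$. Since the loss is bounded and $N\ge c$, Chebyshev's inequality gives $\mathscr R_N(\mathbf M^\circ)\le\mathscr R(\mathbf M^\circ)+\varepsilon/8$ with probability at least $0.95$. On that event, every global minimizer satisfies

$$\mathscr R_N(\widehat{\mathbf M})\le\mathscr R(\mathbf M^\circ)+3\varepsilon/8.\tag{23}$$

Suppose first that $N\ge c(1+b+b^2/p+r^2\Gamma^2)$. From $F(\widehat{\mathbf M})\le F(\mathbf 0)=K-1$ we obtain $\|\widehat{\mathbf M}\|_*\le8(K-1)r/\varepsilon$. The loss $\mathscr L/((K-1)(1-s))$ is $1$-admissible. For large enough $c$, Theorem 1 at this radius and Markov's inequality give $\mathscr R(\widehat{\mathbf M})\le\mathscr R_N(\widehat{\mathbf M})+\varepsilon/8$ with probability at least $0.95$. Together with (23), this proves the claim.

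Suppose instead that $N\ge cpq$. Within each class, the error set is a union of $K-1$ halfspaces in $\mathbb R^{pq}$. The error sets therefore have VC dimension $O_K(pq)$. A class of VC dimension $D$ has expected uniform deviation $O(\sqrt{D/N})$ [19, Section 8.3]. For large enough $c$, with probability at least $0.95$, we obtain $\operatorname{Err}(\widehat{\mathbf M})\le2\mathscr R_N(\widehat{\mathbf M})+\varepsilon/4$. The claim again follows from (23). $\square$

## References

1. Bordenave C, Chafaï D, and García-Zelada D. Convergence of the spectral radius of a random matrix through its characteristic polynomial. Probab. Theory Related Fields, 182, 2022.
2. Fan J, Wang W, and Zhu Z. A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. Ann. Statist., 49, 2021.
3. Foygel R, Salakhutdinov R, Shamir O, and Srebro N. Learning with the weighted trace-norm under arbitrary sampling distributions. In Advances in Neural Information Processing Systems, 2011.
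4. Godsil CD and Gutman I. On the theory of the matching polynomial. J. Graph Theory, 5, 1981.
5. Heilmann OJ and Lieb EH. Theory of monomer-dimer systems. Comm. Math. Phys., 25, 1972.
6. Hoeffding W. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 58, 1963.
7. Huang G and Li S. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.
8. Jain V, Sah A, and Sawhney M. Optimal and algorithmic norm regularization of random matrices. arXiv:2012.00175, 2020.
9. Kabanava M, Kueng R, Rauhut H, and Terstiege U. Stable low-rank matrix recovery via null space properties. Inf. Inference, 5, 2016.
10. Latała R. Some estimates of norms of random matrices. Proc. Amer. Math. Soc., 133(5):1273–1282, 2005.
11. Ledoux M and Talagrand M. Probability in Banach Spaces. Springer, 1991.
12. Luo L, Xie Y, Zhang Z, and Li W-J. Support matrix machines. In Proceedings of the 32nd International Conference on Machine Learning, pages 938–947, 2015.
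13. Maurer A. A vector-contraction inequality for Rademacher complexities. In Algorithmic Learning Theory, 2016.
14. Mohanty S and Rajaraman A. Eigenvalue bounds for random matrices via zerofreeness. arXiv:2509.25471, 2025.
15. Qian C, Tran-Dinh Q, Fu S, Zou C, and Liu Y. Robust multicategory support matrix machines. Math. Program., 176(1–2):429–463, 2019.
16. Rebrova E. Constructive regularization of the random matrix norm. arXiv:1809.03926, 2018.
17. Rebrova E and Vershynin R. Norms of random matrices: Local and global problems. Adv. Math., 324, 2018.
18. Shamir O and Shalev-Shwartz S. Matrix completion with the trace norm: Learning, bounding, and transducing. J. Mach. Learn. Res., 15, 2014.
19. Vershynin R. High-Dimensional Probability. Cambridge University Press, 2018.
20. Xiu X, Sun S, Li X, and Tao J. Heaviside low-rank support matrix machine. arXiv:2603.00491, 2026.
21. Ye Y. A nonlinear kernel support matrix machine for matrix learning. arXiv:1707.06487, 2017.
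22. Zhang C and Liu Y. Multicategory angle-based large-margin classification. Biometrika, 101(3):625–640, 2014.
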